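\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb,enumerate}
\allowdisplaybreaks
\newtheorem{asmp}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf When Final Opinion Distributions Determine a Large Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The opinions that a large population finally adopts depend on the network that connects it. This paper asks how much of the network can be read back from their distribution. We consider unbiased cooperative opinion dynamics with hyperbolic tangent saturation over a graphon. We observe only the distribution of opinions at the positive equilibrium, for attention values in an interval above the bifurcation threshold. Such data cannot separate fractionally isomorphic graphons. We prove that for connected block graphons nothing else is lost, without any genericity assumption, and that within this class the mean opinion already suffices. We also prove a nonparametric result: among positive graphons that are sorted by degree and Lipschitz in the degree, the distributions determine the graphon completely. A Baire generic positive graphon is determined among positive graphons up to fractional isomorphism, whereas a dense set of piecewise Lipschitz graphons is not. The block case rests on the Ax--Schanuel theorem, which further shows that on every finite network all equilibria are hyperbolic outside finitely many attention values. Under nondegeneracy conditions, we obtain an estimator of a $k$-block model from $k(k+3)/2$ mean opinions on one sampled graph, with error of the order of the inverse square root of the average degree.
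\end{abstract}

\section{INTRODUCTION}
A poll reports how many people hold each opinion. It does not report who they are or whom they talk to. A model of opinion formation can be compared with such data only through the distribution that it predicts, so it matters which features of a network this distribution reflects.

Xing, Bizyaeva, and Johansson~\cite{XBJ} took up this question for nonlinear opinion dynamics over graphons. They related the opinions formed just above a bifurcation threshold to the leading eigenfunction of the graphon. They noted that opinion clusters need not match communities, and suggested learning the model from sampled opinions. An eigenfunction, however, says little about a graphon. We show that the exact equilibrium distribution, followed along one scalar parameter, often retains all that an anonymous observation of the dynamics could retain. We also show that it does not always do so.

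\subsection{Related Work}
The model comes from~\cite{BFL}. Its pitchfork bifurcation over graphons, and the approximation of the emerging equilibria on sampled graphs, are analyzed in~\cite{XBJ,XBSJ}. These results are local in the attention parameter and go from the network to the opinions. Other equilibria of graphon systems persist on large graphs if they are assumed nondegenerate~\cite{BHW}. In the inverse direction, communities can be recovered from equilibria when the opinion of each labeled agent is observed~\cite{XJ}. Weights of hyperbolic tangent networks can be identified from input--output maps under conditions on the weights~\cite{Sus,AS}. Here there are no labels, inputs, or transients.

The natural limit to identification is fractional isomorphism, that is, equality of all tree densities~\cite{Dvo,GR}. Message passing neural networks reach this limit on graphons~\cite{Bok}. On finite graphs, scalar features and one parameter are enough~\cite{Amir,BKR}. Those proofs proceed layer by layer, which is not possible at an equilibrium, where each opinion depends on itself. Golubitsky, Stewart, and T\"or\"ok~\cite{GST} showed that synchrony patterns of hyperbolic equilibria are balanced if they survive all admissible perturbations of a network vector field. In our setting only the attention may vary.

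We borrow several tools. The main one is Ax's theorem~\cite{Ax}, combined with o-minimality~\cite{Wil,DM,Dri}. Our continuum argument follows the pattern of Simon's local uniqueness proof in inverse spectral theory~\cite{Sim}. The count of measurements uses an argument of Sontag~\cite{Son}. The counterexample was suggested by the partial transpositions that preserve the principal minors of a matrix~\cite{HL}.

\subsection{Contributions}
We study the positive equilibrium of the unbiased cooperative model with $\tanh$ saturation, as a function of attention.

First, its distribution determines every connected block graphon up to fractional isomorphism, even among connected block graphons and arbitrary positive graphons together. Among connected block graphons, the mean opinion is enough (Theorem~\ref{thm:block}). Thus the bifurcation diagram is a complete invariant for fractional isomorphism of connected graphs.

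Second, we treat graphons with a continuum of different agents. Within the class of positive degree-ordered graphons, the distributions determine the whole kernel (Theorem~\ref{thm:ordered}). A generic positive graphon is determined up to fractional isomorphism. Yet there is a dense set of counterexamples that satisfy the assumptions of~\cite{XBJ} (Theorem~\ref{thm:generic}).

Third, equilibria of any finite network are finite in number, and hyperbolic for all but finitely many attention values (Theorem~\ref{thm:hyp}). Consider a positive block graphon whose agents are not bistable in isolation. Outside finitely many attention values, all its equilibria correspond one to one to those of a large sampled graph. Under nondegeneracy conditions, its parameters can then be estimated from a few mean opinions (Theorem~\ref{thm:sample}).

\subsection{Outline}
Section~\ref{sec:prel} sets up the model and the problem. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} lists what remains open. All proofs are in the Appendix.

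\subsubsection*{\bf Notation}
We write $\cI=[0,1]$, $\one$ for the constant function or vector with value one, and $\II_C$ for the indicator of a set $C$. Scalar functions act on vectors entrywise. Functions on $\cI$ are identified if they agree almost everywhere (a.e.), and $\inf$ is the essential infimum. The $L^2$-norm and the spectral norm are denoted by $\|\cdot\|_2$. A vector in $\RR^N$ is identified with the step function on $N$ equal subintervals of $\cI$.

\section{Preliminaries and Problem Statement}\label{sec:prel}
\subsection{Nonlinear Opinion Dynamics}
Fix a damping $\bar d>0$, a self weight $\alpha\ge0$, and an influence weight $\gamma>0$. These are regarded as known. The attention $u>0$ varies, and we put $\beta=u/\bar d$. Over a graph with $N$ agents, adjacency matrix $A$, and scaling factor $\kappa_N\in(0,1]$, the unbiased dynamics are
\begin{equation}\label{eq:finite}
\dot\bx=-\bar d\bx+u\tanh\Big(\alpha\bx+\frac{\gamma}{N\kappa_N}A\bx\Big).
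\end{equation}
A graphon is a symmetric measurable function $W\colon\cI^2\to\cI$. Its operator is $(T_Wf)(y)=\int_\cI W(y,z)f(z)\,dz$, and its degree function is $D=T_W\one$. The continuum dynamics are
\begin{equation}\label{eq:cont}
\partial_t\theta=-\bar d\theta+u\tanh(\alpha\theta+\gamma T_W\theta).
\end{equation}

\subsection{Graphons and Random Graphs}
A graphon is \emph{positive} if $\inf W>0$. It is a \emph{block graphon} if $\cI$ splits into intervals $\cI_1,\dots,\cI_k$ of lengths $\pi_i>0$ with $W=w_{ij}$ on $\cI_i\times\cI_j$. In that case we write
\[
Q=[w_{ij}\pi_j],\qquad M=\alpha I+\gamma Q .
\]
Every finite graph is a block graphon with equal blocks, and then~\eqref{eq:cont} restricts to~\eqref{eq:finite} with $\kappa_N=1$.

As in~\cite{XBJ}, the random graph $\mathrm{RG}(W,N,\kappa_N)$ joins distinct agents $i$ and $j$ independently, with probability $\kappa_N$ times the average of $W$ over the $(i,j)$-th cell of the $N\times N$ grid.

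\begin{asmp}\label{as}
The operator $T_W$ has an eigenvalue $\lambda>0$ with an eigenfunction $\varphi$ such that $\inf\varphi>0$.
\end{asmp}

This holds for positive graphons, and for connected block graphons by the Perron--Frobenius theorem. It implies that $\varphi$ is bounded and $\inf D>0$. The bifurcation threshold is $u^*=\bar d/(\alpha+\gamma\lambda)$.

The density of a finite tree $F$ in $W$ is
\[
t(F,W)=\int\prod_{\{i,j\}\in E(F)}W(y_i,y_j)\prod_i dy_i .
\]
Graphons $W$ and $W'$ are \emph{fractionally isomorphic}, written $W\sim W'$, if all their tree densities agree~\cite{GR}. Leaving one variable unintegrated gives a rooted tree density. These functions span the smallest algebra $\mathcal A_W$ that contains $\one$ and is invariant under $T_W$.

A finite measurable partition $\{C_i\}$ of $\cI$ is \emph{equitable} if $T_W\II_{C_j}$ equals a constant $q_{ij}$ on $C_i$ for all $i,j$. Rooted tree densities are then constant on each $C_i$, with values depending only on $[q_{ij}]$. Hence two graphons are fractionally isomorphic if they have equitable partitions with the same class sizes and the same $[q_{ij}]$. For a block graphon, $\mathcal A_W$ consists of the functions that are constant on the classes of the coarsest equitable partition. We call these classes \emph{types}.

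The next proposition defines the object that we observe. Its proof uses standard monotonicity and concavity arguments.

\begin{prop}[Final opinion distribution]\label{prop}
Suppose that Assumption~\ref{as} holds and $u>u^*$.
\begin{enumerate}[(i)]
\item System~\eqref{eq:cont} has exactly one equilibrium $\theta_u$ with $\inf\theta_u>0$. It is the largest equilibrium, and it attracts in $L^2$ every solution with bounded initial value of positive infimum. The map $u\mapsto\theta_u\in L^\infty$ is real analytic.
\item Let $\mu_u(W)$ be the law of $\theta_u(y)$ for uniform $y\in\cI$. It depends only on the tree densities of $W$.
\item If $W$ is positive and $N\kappa_N\ge\log N$, then the largest equilibrium of~\eqref{eq:finite} over $\mathrm{RG}(W,N,\kappa_N)$ converges to $\theta_u$ in $L^2$, in probability.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

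The largest equilibrium of~\eqref{eq:finite} is the limit of the solution starting at $\beta\one$. By (iii), $\mu_u(W)$ is the limiting histogram of the resulting opinions on large sampled networks. We denote its mean by $m_W(u)$.

\subsection{Problem Formulation}
Call two graphons satisfying Assumption~\ref{as} \emph{indistinguishable} if $\mu_u(W)=\mu_u(W')$ for all $u$ in some open interval above both thresholds. The moments of $\mu_u$ are analytic in $u$, so equality then holds for all $u$ above both thresholds. Fractionally isomorphic graphons are indistinguishable by Proposition~\ref{prop}.

{\bf Problem.} Decide when indistinguishable graphons must be fractionally isomorphic, and recover the graphon from finitely many observations on a sampled graph.

\section{Main Results}\label{sec:main}
Section~\ref{sec:block} solves the identification problem for block graphons. Section~\ref{sec:continuum} treats general graphons, and Section~\ref{sec:sampled} returns to sampled networks.

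\subsection{Identification of Block Graphons}\label{sec:block}
\begin{thm}[Rigidity of block graphons]\label{thm:block}
Let $W$ be a block graphon and $W'$ a graphon, both satisfying Assumption~\ref{as}.
\begin{enumerate}[(i)]
\item For each $k$ there is an integer $K(k)$ with the following property. If $W$ and $W'$ are block graphons with at most $k$ blocks, and $m_W(u)=m_{W'}(u)$ at more than $K(k)$ values of $u$ above both thresholds, then $W\sim W'$.
\item If $W$ and $W'$ are indistinguishable, then $W\sim W'$.
\item For all but finitely many $u>u^*$, two agents of $W$ hold the same opinion in $\theta_u$ if and only if they have the same type.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

No condition is imposed on degrees, eigenvalues, or rank. Any arc of the mean bifurcation diagram encodes the number of types, their sizes, and all interaction strengths between them. Part (iii) says that opinion clusters correspond to types, rather than to communities or to levels of centrality. Exceptional values of $u$ do occur. If degree and eigenvector centrality rank two types in opposite order, then their opinions must cross between $u^*$ and infinity.

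\begin{rmk}
Fix $N\ge2$. For all but finitely many $u$ above the thresholds, the single number $m_W(u)$ determines a connected graph on $N$ agents up to fractional isomorphism. Almost every graph is determined by its fractional isomorphism class~\cite{BES}, and hence by this number. This statement assumes exact data. Noisy data are considered in Theorem~\ref{thm:sample}.
\end{rmk}

\subsection{Identification of General Graphons}\label{sec:continuum}
Call $W$ \emph{degree-ordered} if there is $C>0$ such that, for all $y\le y'$,
\begin{equation}\label{eq:ordered}
\int_\cI|W(y',z)-W(y,z)|\,dz\le C\,\big(D(y')-D(y)\big).
\end{equation}
The class contains every graphon that is nondecreasing in each variable, with no smoothness required. It also contains every Lipschitz graphon whose degree increases at a rate bounded away from zero. This is a standard class in graphon estimation, where the edges themselves are observed~\cite{CA}.

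\begin{thm}[Rigidity of degree-ordered graphons]\label{thm:ordered}
Let $W$ and $W'$ be degree-ordered and satisfy Assumption~\ref{as}. If they are indistinguishable, then $W=W'$ a.e.
\end{thm}
\begin{proof}
See Appendix~\ref{app:ordered}.
\end{proof}

Here an unknown function of two variables is determined by anonymous equilibrium data. At high attention, each agent falls short of full conviction by an exponentially small amount, with exponent set by its degree. This separation of scales lets us remove the agents in layers of increasing degree.

One might now expect rigidity for every graphon. This is true generically, and false on a dense set. For $0<\eps<1$, let $\cW_\eps$ be the space of graphons with $W\ge\eps$, with the complete metric given by the $L^1$-norm.

\begin{thm}[Generic rigidity and counterexamples]\label{thm:generic}~
\begin{enumerate}[(i)]
\item For all $W$ in a dense $G_\delta$ subset of $\cW_\eps$, every positive graphon that is indistinguishable from $W$ is fractionally isomorphic to $W$.
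\item Let $U$ be a block graphon with values in $(0,1)$ and at least three blocks, with pairwise distinct degrees. Every $L^\infty$-neighborhood of $U$ contains positive piecewise Lipschitz graphons $W_+\not\sim W_-$ that are indistinguishable for all $\bar d$, $\alpha$, and $\gamma$. In particular, the conclusion of (i) fails on a dense subset of $\cW_\eps$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

The graphons $W_\pm$ differ by a reflection of part of the network. Their equilibria are mirror images, about an axis that is allowed to move with $u$. By Proposition~\ref{prop}(iii), large graphs sampled from them have the same limiting histograms at every $u$ above both thresholds. So the hypotheses of Theorems~\ref{thm:block} and~\ref{thm:ordered} cannot be replaced by positivity and piecewise Lipschitz continuity.

\subsection{Equilibria and Estimation over Sampled Networks}\label{sec:sampled}
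The method behind Theorem~\ref{thm:block} also controls the other equilibria. The next result allows directed and antagonistic interactions and arbitrary inputs.

\begin{thm}[Finiteness and hyperbolicity]\label{thm:hyp}
Let $M\in\RR^{n\times n}$ and $\mathbf b\in\RR^n$ be arbitrary. The system $\dot\bx=-\bar d\bx+u\tanh(M\bx)+\mathbf b$ has finitely many equilibria for every $u>0$. For all but finitely many $u>0$, all of them are hyperbolic.
\end{thm}
\begin{proof}
See Appendix~\ref{app:hyp}.
\end{proof}

This supplies the nondegeneracy that approximation results usually have to assume. To state the consequence, put $p=k(k+3)/2-1$ and fix $0<\eps<1$. Let $\Theta$ be the set of parameters $\vartheta=(\pi,w)$ of $k$-block graphons with all $\pi_i,w_{ij}\ge\eps$, viewed as a compact subset of $\RR^p$. Let
\[
J=\big(\bar d/(\alpha+\gamma\eps),\ \bar d/\alpha\big),
\]
with $\bar d/\alpha=\infty$ if $\alpha=0$. The condition $u<\bar d/\alpha$ means that an isolated agent is not bistable.

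\begin{thm}[Approximation and estimation]\label{thm:sample}
Let $W$ have parameter $\vartheta_0\in\Theta$, let $N\kappa_N\ge\log N$, and fix $r>0$. Each of the following holds over $\mathrm{RG}(W,N,\kappa_N)$ with probability at least $1-N^{-r}$, for all large $N$ and some $C$ independent of $N$.
\begin{enumerate}[(i)]
\item Fix $u<\bar d/\alpha$ outside a finite set depending on $W$ and the model parameters. Then the equilibria of~\eqref{eq:finite} and~\eqref{eq:cont} are in bijection, and corresponding equilibria are at $L^2$-distance at most $C/\sqrt{N\kappa_N}$.
\item Suppose that $W$ has $k$ types and that $M$ is invertible. Fix $(u_0,\dots,u_p)\in J^{p+1}$ outside a null set depending on $W$ and the model parameters. Let $\hat m_j$ be the mean of the largest equilibrium of~\eqref{eq:finite} at $u_j$. Then every minimizer over $\Theta$ of $\sum_j(m_\vartheta(u_j)-\hat m_j)^2$ is within $C/\sqrt{N\kappa_N}$ of $\vartheta_0$, up to a permutation of the blocks.
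\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

For block graphons, part (i) extends the equilibrium approximations of~\cite{XBJ,XBSJ}, in the $L^2$ sense, from a neighborhood of the pitchfork to all branches. Part (ii) uses only one more measurement than there are unknowns. The matrix $M$ is invertible for all but finitely many $\alpha$.

\section{Examples}\label{sec:ex}
We give two examples that can be checked by hand. For the first, take four equal blocks, $\mathbf f=(1,2,2,3)^\top$, and
\[
w=\frac1{10}\begin{bmatrix}1&3&1&3\\3&2&4&7\\1&4&6&5\\3&7&5&9\end{bmatrix},
\qquad w'=\frac1{10}\,\mathbf f\mathbf f^\top .
\]
Both matrices map $\one$ to $0.8\,\mathbf f$ and $\mathbf f$ to $1.8\,\mathbf f$. The two graphons therefore have the same degrees, threshold, and leading eigenfunction. The linearized dynamics, with uniform initial values and uniform inputs, give identical opinions on them at all times. The eigenfunction predicts three clusters for both.

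However, blocks $2$ and $3$ of $w$ attach differently to the unique block of lowest degree. So $w$ has four types, while $w'$ has three. By Theorem~\ref{thm:block}, their opinion distributions have four and three atoms, respectively, for all but finitely many $u>u^*$. Their mean opinions agree at only finitely many such $u$.

The second example is the graphon simulated in~\cite{XBJ}, with $\pi=(0.9,0.1)$, $w_{11}=0.1$, $w_{12}=0.2$, and $w_{22}=0.5$. Its degrees are $0.11$ and $0.23$, so it has two types. Since $w$ is positive definite, $M$ is invertible for every $\alpha\ge0$. By Theorem~\ref{thm:sample}, five mean opinions at generic attention values in $J$ recover the community sizes and all three link values, with error $O(1/\sqrt{N\kappa_N})$.

\section{Conclusions}\label{sec:concl}
Final opinion distributions determine connected block graphons and generic positive graphons up to fractional isomorphism. They also separate positive degree-ordered graphons from each other. They do not determine every piecewise Lipschitz graphon.

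Several questions remain. We have not classified all indistinguishable pairs, and we do not know whether a degree-ordered graphon can have a partner outside that class that is not fractionally isomorphic to it. We give no stability rate for Theorem~\ref{thm:ordered}. The rigidity proofs use the exponential form of $\tanh$, and other saturations would need separate arguments.

\appendix
\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}
Put $B=\alpha I+\gamma T_W$ and $\Phi(\theta)=\beta\tanh(B\theta)$. Equilibria are the fixed points of the order-preserving map $\Phi$.

(i) The iterates $\Phi^n(\beta\one)$ decrease to an equilibrium $\theta_u$ that dominates all others. Since $u>u^*$, we have $\Phi(\delta\varphi)\ge\delta\varphi$ for all small $\delta>0$. Hence $\inf\theta_u>0$, and $B\theta_u$ takes values in a compact subset of $(0,\infty)$.

Let $\theta$ be another equilibrium with $\inf\theta>0$, and let $c=\inf(\theta/\theta_u)\in(0,1]$. If $c<1$, strict concavity of $\tanh$ gives $\theta\ge\Phi(c\theta_u)\ge c'\theta_u$ with $c'>c$, a contradiction. This proves uniqueness.

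The flow preserves order. The solutions starting from $\delta\varphi$ and from a large constant are monotone in time, so both converge to $\theta_u$ in $L^2$. The solutions between them do the same.

The derivative $\Phi'(\theta_u)$ is a positive operator on $L^\infty$. Since $h\operatorname{sech}^2h<\tanh h$ for $h>0$, it satisfies $\Phi'(\theta_u)\theta_u\le\rho\,\theta_u$ with $\rho<1$. Thus $I-\Phi'(\theta_u)$ is invertible, and the analytic implicit function theorem applies.

(ii) Consider any expression built from $\one$ by finitely many applications of $T_W$ and of continuous functions of one or more variables. By the Weierstrass theorem and $\|T_Wf\|_\infty\le\|f\|_\infty$, it is a uniform limit of linear combinations of rooted tree densities, with coefficients independent of $W$. Therefore
\begin{equation}\label{eq:star}
\text{its integral depends only on the tree densities.}
\end{equation}
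Apply this to the powers of $\Phi^n(\beta\one)$ and let $n\to\infty$.

We record two tools before proving (iii). For $z>0$, let $G(z)$ be the positive solution $x$ of $x=\beta\tanh(\alpha x+\gamma z)$. The function $\operatorname{artanh}(x/\beta)-\alpha x$ is convex on $[0,\beta)$, vanishes at zero, and tends to infinity. So $G$ is well defined and smooth, $G'>0$, and
\begin{equation}\label{eq:G}
\theta_u=G(T_W\theta_u).
\end{equation}

\begin{lem}\label{lem:cont}
Let $W$ be positive and $u>u^*$. Let $W_n$ be bounded nonnegative symmetric kernels with $\|T_{W_n}-T_W\|_2\to0$. If $\theta_n\ge0$ are equilibria for $W_n$ and $\liminf\int\theta_n>0$, then $\theta_n\to\theta_u$ in $L^2$.
\end{lem}
\begin{proof}
We have $0\le\theta_n\le\beta$. Pass to a subsequence with weak limit $\psi$. Since $T_W$ is compact, $T_{W_n}\theta_n\to T_W\psi$ in $L^2$, and $\inf T_W\psi>0$. Wherever $T_{W_n}\theta_n>0$ we have $\theta_n=G(T_{W_n}\theta_n)$. Hence $\theta_n\to G(T_W\psi)$ in $L^2$. It follows that $\psi=G(T_W\psi)$, so $\psi=\theta_u$.
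\end{proof}

(iii) By~\cite[Theorem~5.2]{LR}, if $N\kappa_N\ge\log N$ and $r>0$, there is $C_r$ such that
\begin{equation}\label{eq:LR}
\|A-\mathbb EA\|_2\le C_r\sqrt{N\kappa_N}
\end{equation}
with probability at least $1-N^{-r}$. The grid averages of $W$ converge to $W$ in $L^2$. So on this event, the operator $T_N$ of the step kernel $A/\kappa_N$ converges to $T_W$ in norm.

On step functions with values in $[-\beta,\beta]$, minimize
\[
\mathcal E(\theta)=\int_\cI\int_0^{\theta(y)}\!\operatorname{artanh}\frac x\beta\,dx\,dy
-\tfrac12\langle\theta,(\alpha I+\gamma T_N)\theta\rangle .
\]
A minimizer lies in the open cube, so it is an equilibrium. It can be taken nonnegative because $\mathcal E(|\theta|)\le\mathcal E(\theta)$. Testing with the grid average of $\delta\varphi$, for a small fixed $\delta$, gives $\min\mathcal E\le-c<0$ for large $N$. The $L^2$-norm of the minimizer is therefore bounded away from zero. So is its integral, and so is that of the largest equilibrium. Lemma~\ref{lem:cont} completes the proof.

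\subsection{Independence of Attention and Opinions}\label{app:ax}
We use the following published results.

\emph{Ax's theorem}~\cite[Theorem~3]{Ax}. Let $y_1,\dots,y_\ell$, $\ell\ge1$, be analytic germs in one variable that are linearly independent over $\QQ$ modulo constants. Then the field $\CC(y_1,\dots,y_\ell,e^{y_1},\dots,e^{y_\ell})$ has transcendence degree at least $\ell+1$ over $\CC$.

\emph{O-minimality}~\cite{Wil,DM,Dri}. Call a set definable if it is first-order definable in the real field with exponentiation.
\begin{itemize}
\item A definable subset of $\RR$ is a finite union of points and intervals. Their number is bounded in any definable family.
\item If a definable set has an infinite projection on some coordinate, it contains an analytic arc parametrized by that coordinate.
\item A definable set with finite fibers over $\RR^p$ has dimension at most $p$, and so do its projections.
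\end{itemize}

\begin{lem}\label{lem:key}
Let $M\in\RR^{n\times n}$ and $\mathbf c\in\RR^n$. Let $\beta(t)>0$ and $\bh(t)$ be real analytic on an open interval, with
\[
\bh=\beta M\bs+\mathbf c,\qquad \bs=\tanh\bh .
\]
Fix $t_0$. Let $L$ be the smallest subspace of $\RR^n$ that is spanned by rational vectors and contains all $\bh(t)-\bh(t_0)$.
\begin{enumerate}[(a)]
\item If $\bh$ is not constant, then $\beta$ is not constant.
\item If $\beta$ is not constant, then every polynomial in $(\beta,\bs)$ that vanishes along the arc vanishes on $\RR\times\tanh(\bh(t_0)+L)$.
\item Suppose also that $\mathbf c=\mathbf 0$ and that $\bh$ has positive entries. Let $V$ be the span of all $\bs(t)$. Then $MV\subset L\subset V$, and
\[
V=\{\bv: v_i=v_j\text{ whenever }s_i\equiv s_j\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\ell=\dim L$. For $\ell=0$, parts (a) and (b) are immediate. Otherwise, write $\bh=\bh(t_0)+R\mathbf y$, where the columns of $R\in\mathbb Z^{n\times\ell}$ form a basis of $L$. Then $\mathbf y(t_0)=\mathbf 0$, and the $y_j$ are linearly independent over $\QQ$ by the minimality of $L$.

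Put $E_j=e^{2y_j}$. Each $s_i$ is a rational function of $E=(E_1,\dots,E_\ell)$ without poles on $(0,\infty)^\ell$. The equation shows that $\mathbf y$ is an affine function of $\beta\bs$. Hence
\[
\CC(\mathbf y,E)\subset\CC(\beta,E).
\]
The left field has transcendence degree at least $\ell+1$ by Ax's theorem. The right field has $\ell+1$ generators. So $\beta,E_1,\dots,E_\ell$ are algebraically independent, which gives (a). A polynomial relation in $(\beta,\bs)$ is then an identity of rational functions of $(\beta,E)$, which gives (b).

For (c), let $\mathbf q\perp L$. The polynomial $\beta\,\mathbf q^\top M\bs-\mathbf q^\top\bh(t_0)$ vanishes along the arc. By (b) we may set $\beta=0$, so $\mathbf q^\top\bh(t_0)=0$. Thus $\bh(t)\in L$ for all $t$, and $MV\subset L$ because $M\bs=\bh/\beta$.

Applying (b) to linear forms shows that $V$ is the span of $\tanh L$. For $\bv\in L$, we therefore have $\tanh(\tau\bv)\in V$ for all real $\tau$. Every odd Taylor coefficient of $\tanh$ is nonzero, so $V$ contains all odd entrywise powers of $\bv$. In particular $L\subset V$.

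Finally, choose $t$ such that $h_i(t)=h_j(t)$ only when $h_i\equiv h_j$. The entries of $\bh(t)$ are positive. By the Vandermonde determinant, its odd powers span all vectors that are constant on its level sets. This gives one inclusion in the formula for $V$, and the other is clear.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}\label{app:block}
By its construction, $\theta_u$ is constant on types. Write its block values as $\beta\bs$. Then $\bs=\tanh\bh$, where $\bh=\beta M\bs$ has positive entries. These are analytic and definable functions of $u$. So Lemma~\ref{lem:key}(c) applies on any open interval above $u^*$.

(iii) Since $MV\subset V$ and $\gamma\ne0$, we have $QV\subset V$. This says that the partition defined by $s_i\equiv s_j$ is equitable. It is at least as coarse as the partition into types, so the two coincide. For blocks of different types, $s_i-s_j$ is a nonzero analytic definable function, and it has finitely many zeros. The formula for $V$ also shows that the opinions of the different types are linearly independent functions of $u$ on every interval.

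(i) The sets $\{u:m_W(u)=m_{W'}(u)\}$, with $u$ above both thresholds, form a definable family. Hence there is $K(k)$ such that any of them with more than $K(k)$ points contains an interval.

On this interval, apply Lemma~\ref{lem:key}(c) to the matrix $M\oplus M'$ and the arc $(\bs,\bs')$. It partitions the blocks of both graphons jointly into classes, whose indicators span $V$. Equality of the means says that $(\pi,-\pi')\perp V$. So each class has the same measure in $W$ as in $W'$, and this measure is positive. The inclusion $(Q\oplus Q')V\subset V$ says that the classes form equitable partitions of both graphons, with the same $[q_{ij}]$. Therefore $W\sim W'$.

(ii) Let $C_1,\dots,C_n$ be the types of $W$, with matrix $[q_{ij}]$ and opinions $x_1(u),\dots,x_n(u)$. Expand the equilibrium $\theta'_u$ of $W'$ in a power series in $L^\infty$, on a small interval $J_0$ above both thresholds. This gives representatives for which $u\mapsto\theta'_u(y)$ is analytic for every $y$.

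For a.e. $y$, equality of the distributions gives $\prod_i(\theta_u'(y)-x_i(u))=0$ at all rational $u\in J_0$. By analyticity, one factor vanishes identically. We obtain a partition $\{C_i'\}$ with $\theta'_u=x_i(u)$ on $C'_i$. Choosing $u$ at which the $x_i(u)$ are distinct shows that $C_i'$ and $C_i$ have equal measure.

By~\eqref{eq:G}, for a.e. $y\in C_i'$ and all $u\in J_0$,
\[
\sum_j(T_{W'}\II_{C'_j})(y)\,x_j(u)=G^{-1}(x_i(u))=\sum_jq_{ij}x_j(u).
\]
The functions $x_j$ are linearly independent, so $T_{W'}\II_{C_j'}=q_{ij}$ on $C_i'$. Hence $W\sim W'$.

\subsection{Proof of Theorem~\ref{thm:ordered}}\label{app:ordered}
We need a known fact about Laplace transforms (cf.~\cite{Sim}).

\begin{lem}\label{lem:laplace}
Let $\nu$ be a finite signed measure on $\RR$ with compact support. If $\int e^{-zt}\,d\nu(t)=O(e^{-zt_1})$ as $z\to+\infty$, then $\nu$ vanishes on $(-\infty,t_1)$.
\end{lem}
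\begin{proof}
The function $f(z)=\int_{t<t_1}e^{z(t_1-t)}\,d\nu(t)$ is entire and of exponential type. It is bounded on the closed left half-plane and, by hypothesis, on the positive real axis. The Phragm\'en--Lindel\"of principle bounds it in the two remaining quadrants, so it is constant. It tends to zero as $z\to-\infty$. Thus $f\equiv0$, and uniqueness of the Fourier transform gives the claim.
\end{proof}

\emph{Step 1: high attention.} Let $H=B\one=\alpha+\gamma D$ and $a=\inf H>0$. Put $s=\theta_u/\beta$ and $\varrho=1-s$. For large $\beta$ we have $\Phi(\beta\one/2)\ge\beta\one/2$, so $s\ge1/2$. Consequently $s\ge\tanh(\beta a/2)$, and
\[
0\le\varrho\le2e^{-\beta a}.
\]
Substitute this in $s=\tanh(\beta H-\beta B\varrho)$ and use $1-\tanh\xi=2e^{-2\xi}/(1+e^{-2\xi})$. Uniformly on $\cI$,
\begin{equation}\label{eq:asym}
\varrho=2e^{-2\beta H}\big(1+O(e^{-\beta a/2})\big).
\end{equation}

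\emph{Step 2: the distribution gives the profile.} We have $T_Ws=D-T_W\varrho$. By~\eqref{eq:ordered}, this function is nondecreasing once $C\|\varrho\|_\infty\le1$. By~\eqref{eq:G}, so is $\theta_u$. The same holds for $W'$.

Two nondecreasing functions with the same law agree a.e. Hence $\theta_u=\theta_u'$ for all large $u$, and~\eqref{eq:G} yields
\begin{equation}\label{eq:kernel}
(T_W-T_{W'})s=0 .
\end{equation}
Letting $\beta\to\infty$ shows that $W$ and $W'$ have the same degree function.

\emph{Step 3: removing layers.} Fix $f\in L^\infty$ and put $g=(T_W-T_{W'})f$. By~\eqref{eq:ordered} for both graphons, $g=\psi(H)$ a.e. for some Lipschitz function $\psi$. By symmetry and~\eqref{eq:kernel}, $\int gs=0$ for all large $\beta$. Letting $\beta\to\infty$ gives $\int g=0$. Thus $\int g\varrho=0$ for all large $\beta$.

Suppose that $g=0$ a.e. on $\{H<t_0\}$, as is trivially the case for $t_0=a$. Then~\eqref{eq:asym} gives
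\[
\int_\cI ge^{-2\beta H}=O\big(e^{-2\beta(t_0+a/4)}\big).
\]
Apply Lemma~\ref{lem:laplace} to the image of the measure $g(y)\,dy$ under $H$. This image has density $\psi$ with respect to the law of $H$. We conclude that $g=0$ a.e. on $\{H<t_0+a/4\}$.

Since $H$ is bounded, finitely many such steps give $g=0$. As $f$ was arbitrary, $W=W'$ a.e.

\subsection{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
(i) For integers $n\ge1/\eps$, let $\mathcal K_n$ be the set of $W\in\cW_\eps$ for which some $W'\in\cW_{1/n}$ satisfies both of the following:
\begin{itemize}
\item $\mu_u(W')=\mu_u(W)$ for all $u>\bar dn/\gamma$;
\item $|t(F,W)-t(F,W')|\ge1/n$ for some tree $F$ with at most $n$ vertices.
\end{itemize}
The conclusion of (i) fails exactly on $\bigcup_n\mathcal K_n$.

We claim that $\mathcal K_n$ is closed. Let $W_j\in\mathcal K_n$ converge to $W$, with partners $W'_j$. By compactness of the space of graphons~\cite[Theorem~9.23]{Lov}, after relabeling and passing to a subsequence, $W_j'$ converges in cut norm to some $W'\in\cW_{1/n}$. For graphons, convergence in cut norm implies convergence of tree densities and norm convergence of the operators~\cite{Lov}.

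Fix $u>\bar dn/\gamma$. A small constant $c>0$ satisfies $\Phi(c\one)\ge c\one$ for every graphon in $\cW_{1/n}$, so all the positive equilibria are at least $c$. Lemma~\ref{lem:cont} applies to both sequences and gives $\mu_u(W')=\mu_u(W)$. The inequality between tree densities also passes to the limit, since there are finitely many choices of $F$. This proves the claim.

By Theorem~\ref{thm:block}(ii), $\mathcal K_n$ contains no block graphon. Block graphons are dense, so $\mathcal K_n$ is nowhere dense. Baire's theorem gives (i).

(ii) \emph{Construction.} Parametrize each of the first three blocks $\cI_1,\cI_2,\cI_3$ affinely by an angle in $[0,2\pi)$. For $\sigma=\pm1$, define a symmetric kernel $K_\sigma$ by
\[
K_\sigma(\phi,\psi)=
\begin{cases}
\cos(\phi-\psi)&\text{on }\cI_1\times\cI_2\text{ and }\cI_2\times\cI_3,\\
\sigma\sin(\phi-\psi)&\text{on }\cI_1\times\cI_3,
\end{cases}
\]
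by symmetry on the transposed rectangles, and by zero elsewhere. Let
\[
K_0(\phi,\psi)=\cos\phi+\cos\psi+\sin(\phi+\psi)
\]
on $\cI_1\times\cI_1$, and $K_0=0$ elsewhere. For small $\delta>0$, put
\[
V_\sigma=U+\delta K_\sigma,\qquad W_\sigma=V_\sigma+\delta K_0 .
\]
Each $W_\sigma$ is a positive piecewise Lipschitz graphon. The kernel $V_\sigma$ is invariant under a common rotation of the three angles. A common reflection exchanges $V_+$ and $V_-$.

\emph{Equal distributions.} Let $u$ be above both thresholds and let $\theta$ be the positive equilibrium for $W_+$. Write
\[
T_{W_+}\theta=P+q,\qquad P=\delta T_{K_0}\theta,\quad q=T_{V_+}\theta .
\]
On each of the three blocks, $P$ and $q$ are constants plus first harmonics, and $P$ vanishes outside $\cI_1$. By~\eqref{eq:G}, $\theta=G(P+q)$ is smooth and periodic on each of these blocks.

The quantity $\langle\theta,T_{V_+}\theta\rangle$ does not change when $\theta$ is rotated on all three blocks. Differentiating in the rotation angle gives
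\[
\sum_{j=1}^3\int_{\cI_j}q\,\partial_\phi\theta=0 .
\]
On $\cI_2$ and $\cI_3$ we have $\theta=G(q)$, so these two integrals vanish by periodicity. Hence $\int_{\cI_1}q\,\partial_\phi\theta=0$.

On $\cI_1$, write $P+q=c+\rho\cos(\phi-\omega)$ with $\rho\ge0$. If $\rho>0$, then
\[
\partial_\phi\theta=-\rho\,G'\big(c+\rho\cos(\phi-\omega)\big)\sin(\phi-\omega).
\]
Since $G'>0$, the vanishing integral forces the coefficient of $\sin(\phi-\omega)$ in $q$ to be zero. If $\rho=0$, choose $\omega$ so that this coefficient is zero. In either case $q$, $P$, and $\theta$ are even about $\omega$ on $\cI_1$.

Let $\mathcal R$ be the reflection $\phi\mapsto2\omega-\phi$ on the three blocks, and the identity elsewhere. Put $\theta'=\theta\circ\mathcal R$. Then $T_{V_-}\theta'=q\circ\mathcal R$. Since $\theta'=\theta$ on $\cI_1$, we also have $\delta T_{K_0}\theta'=P=P\circ\mathcal R$. Therefore
\[
T_{W_-}\theta'=(T_{W_+}\theta)\circ\mathcal R,
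\]
and $\theta'$ is the positive equilibrium for $W_-$. As $\mathcal R$ preserves measure, $\mu_u(W_-)=\mu_u(W_+)$.

\emph{Different tree densities.} Put $e_j=\II_{\cI_j}$ and $f=e_1\cos\phi$. Both graphons have degree function $T_U\one+\delta\pi_1f$. For small $\delta$, its ranges on different blocks are separated. So $e_1,e_2,e_3$, and $f$ are continuous functions of the degree, the same for both signs.

Let $T=T_{W_\sigma}$ and $\tau_j=\delta\pi_j/2$. Direct integration gives
\begin{align*}
e_1Tf&=\tau_1e_1(1+\sin\phi),\\
e_1T\big(e_3T(e_2Tf)\big)&=\sigma\tau_1\tau_2\tau_3\,e_1\sin\phi .
\end{align*}
The product of these functions has integral $\sigma\pi_1\tau_1^2\tau_2\tau_3/2$, which depends on $\sigma$. By~\eqref{eq:star}, $W_+\not\sim W_-$.

Finally, the admissible graphons $U$ with values in $(\eps,1)$ are dense in $\cW_\eps$. This gives the last assertion.

\subsection{Proof of Theorem~\ref{thm:hyp}}\label{app:hyp}
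At an equilibrium, $\bh=M\bx$ satisfies $\bh=\beta M\tanh\bh+M\mathbf b/\bar d$, and $\bx=\beta\tanh\bh+\mathbf b/\bar d$. Suppose that there are infinitely many equilibria at some $u$. They form a definable set, so they contain a nonconstant analytic arc. Along it $\bh$ is not constant while $\beta$ is, contradicting Lemma~\ref{lem:key}(a).

The Jacobian at an equilibrium is $\bar d\,Y$, where
\[
Y(\beta,\bs)=-I+\beta\Gamma M,\qquad\Gamma=\diag(1-s_i^2).
\]
If $Y$ has an eigenvalue on the imaginary axis, then this eigenvalue and its conjugate sum to zero. Hence the polynomial
\[
\Delta(\beta,\bs)=\det(Y\otimes I+I\otimes Y)
\]
vanishes. If this happens for infinitely many $u$, it happens along an analytic arc of equilibria parametrized by $\beta$. Lemma~\ref{lem:key}(b) then gives $\Delta(0,\bs(t_0))=0$. But $\Delta(0,\bs)=(-2)^{n^2}$, a contradiction.

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}
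Put $\eta=(N\kappa_N)^{-1/2}$ and work on the event~\eqref{eq:LR}. Norms of vectors in $\RR^N$ are $L^2$-norms of step functions. Let $Z\in\{0,1\}^{N\times k}$ assign each agent to a block that meets its interval. Fewer than $k$ agents straddle a boundary, so
\[
\frac{A}{N\kappa_N}=\frac1NZwZ^\top+\Xi,\qquad\|\Xi\|_2=O(\eta),
\]
and $Z^\top Z/N=\diag(\pi)+O(1/N)$.

(i) Since $\alpha\beta<1$, the equation defining $G$ has a unique real solution for every $z\in\RR$. This extension of $G$ is bounded, with bounded first and second derivatives. Every equilibrium of~\eqref{eq:cont} satisfies $\theta=G(T_W\theta)$ and is thus constant on blocks. These equilibria correspond to the fixed points of $\Psi(\bv)=QG(\bv)$ in $\RR^k$.

At such a point, the matrix $Y$ of Appendix~\ref{app:hyp} factors as
\[
Y=-(I-\alpha\beta\Gamma)\big(I-\diag(G'(\bv))\,Q\big).
\]
By Theorem~\ref{thm:hyp}, for all but finitely many $u$ there are finitely many fixed points, and $I-\Psi'$ is invertible at each.

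For large $N$ and any $\bv\in\RR^k$, the equation $\bx=G(Z\bv+\Xi\bx)$ has a unique solution $X(\bv)$ by contraction, and $X$ is smooth. The equilibria of~\eqref{eq:finite} correspond bijectively to the fixed points of
\[
\Psi_N(\bv)=wZ^\top X(\bv)/N .
\]
Uniformly in $\bv$, we have $\|X(\bv)-ZG(\bv)\|_2=O(\eta)$. Differentiation gives
\[
X'(\bv)=\diag\big(G'(Z\bv+\Xi X)\big)\big(Z+\Xi X'(\bv)\big).
\]
The entries of $Z$ and the function $G''$ are bounded. So each column of $X'(\bv)$ is within $O(\eta)$ of the corresponding column of $Z\diag(G'(\bv))$. Thus $\|\Psi_N-\Psi\|_{C^1}=O(\eta)$.

The maps $\Psi_N$ and $\Psi$ take values in a common bounded set. By the inverse function theorem and compactness, $\Psi_N$ has exactly one fixed point near each fixed point of $\Psi$, at distance $O(\eta)$, and no others. This proves (i).

(ii) Every $u\in J$ is above the threshold of every $\vartheta\in\Theta$. By the implicit function theorem, $m_\vartheta(u)$ is jointly analytic. Put $\mathbf m(\vartheta)=(m_\vartheta(u_j))_{j=0}^p$.

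\emph{Global uniqueness.} Suppose that $m_\vartheta=m_{\vartheta_0}$ on an interval. Since $W$ has $k$ types, the joint partition in the proof of Theorem~\ref{thm:block}(i) has $k$ classes, each with one block from each graphon. So $\vartheta$ is a permutation of $\vartheta_0$.

Consider the definable set of all $(\vartheta,u_0,\dots,u_p)$ such that $\mathbf m(\vartheta)=\mathbf m(\vartheta_0)$ and $\vartheta$ is not a permutation of $\vartheta_0$. Its fibers over $\vartheta$ are finite, so it has dimension at most $p$. Its projection to $J^{p+1}$ is therefore a null set.

\emph{Local uniqueness.} Suppose that the derivative of $m_\vartheta(u)$ at $\vartheta_0$, in a direction $(\delta\pi,\delta w)$, vanishes for all $u\in J$. Differentiating $\bs=\tanh(\beta M\bs)$ and $m=\beta\pi^\top\bs$ gives
\begin{equation}\label{eq:tangent}
\delta\pi^\top\bs+\beta\,\pi^\top(I-\beta\Gamma M)^{-1}\Gamma\,\delta M\,\bs=0 .
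\end{equation}
The inverse exists by the proof of Proposition~\ref{prop}(i).

In Lemma~\ref{lem:key}(c) we have $V=\RR^k$, because there are $k$ types. Since $M$ is invertible, $L=\RR^k$ as well. After clearing the determinant, Lemma~\ref{lem:key}(b) shows that~\eqref{eq:tangent} is an identity in the independent variables $\beta$ and $\bs$.

Expand it at $\beta=0$. The constant term gives $\delta\pi=0$. The linear term gives
\[
\sum_{i,j}\pi_i(1-s_i^2)\,\delta M_{ij}\,s_j\equiv0 .
\]
The monomials $s_i^2s_j$ are distinct, so $\delta M=0$ and hence $\delta w=0$. The $p$ partial derivatives of $m_\vartheta(u)$ at $\vartheta_0$ are thus linearly independent analytic functions of $u$. Consequently $\mathbf m'(\vartheta_0)$ has rank $p$ for almost every $(u_0,\dots,u_p)$.

\emph{Conclusion.} The two steps and compactness of $\Theta$ give $c>0$ such that
\[
|\mathbf m(\vartheta)-\mathbf m(\vartheta_0)|\ge c\,\operatorname{dist}(\vartheta,\mathcal O),\qquad\vartheta\in\Theta,
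\]
where $\mathcal O$ is the set of permutations of $\vartheta_0$. Almost every tuple also avoids the exceptional set in (i). By the proof of Proposition~\ref{prop}(iii), the largest equilibrium of~\eqref{eq:finite} is the partner of $\theta_{u_j}$ for large $N$. Hence $|\hat{\mathbf m}-\mathbf m(\vartheta_0)|=O(\eta)$. Any least squares minimizer $\hat\vartheta$ satisfies
\[
|\mathbf m(\hat\vartheta)-\mathbf m(\vartheta_0)|\le2|\hat{\mathbf m}-\mathbf m(\vartheta_0)|,
\]
so $\operatorname{dist}(\hat\vartheta,\mathcal O)=O(\eta)$.

\end{document}
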